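\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\eps}{\epsilon}
\newcommand{\DS}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Desc}{\textsf{Descend}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\opt}{opt}

\title{The Price of Approximate Oracles in\\ Private Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

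\begin{document}
\maketitle

\begin{abstract}
Oracle-efficient algorithms aim to turn non-private optimization heuristics into differentially private ones. Heuristics are rarely exact, so we ask how well one can optimize privately given a solver with additive error $\alpha$. We determine the answer. Over a domain of size $N$, a private algorithm with error below $k\alpha$ needs $N^{1/k}$ queries, and that many suffice for any error above $(k-1)\alpha$, up to factors polynomial in the other parameters. In particular, oracle-efficient private optimization over $\{\pm1\}^d$ is possible if and only if $\alpha=O(\log d/d)$. Above this threshold, every private algorithm with polynomially many records and queries has error $1-o(1)$ on losses in $[0,1]$, although a single non-private call has error $\alpha$. The lower bound allows arbitrary adaptive perturbations of the objective, and it extends to smooth losses on the Euclidean ball and to multiplicative approximation. The obstacle is not confined to black-box reductions. If one-way functions exist, there is a problem with a polynomial-time $d^{-\Omega(1)}$-approximate oracle for all linear perturbations, on which no polynomial-time private algorithm has non-trivial error.
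\end{abstract}

\section{Introduction}
In private optimization we are given a decision space $\cW$ and a dataset $\DS=(l_1,\dots,l_n)$ of losses $l_i:\cW\to[0,1]$, and we want to minimize the average loss subject to differential privacy. For finite $\cW$ the exponential mechanism \cite{MT07} has excess error $O(\log|\cW|/(\eps n))$ with no assumption on the losses, but it examines all of $\cW$. Neel, Roth and Wu \cite{NRW19} and Neel, Roth, Vietri and Wu \cite{NRVW20} proposed handing the search to a non-private heuristic, called on perturbed versions of the objective. The hope is that whatever we can optimize in practice, we can also optimize privately.

What we can do in practice is usually approximate. Integer program solvers are stopped at a positive optimality gap, and approximation algorithms promise no more than their ratio. Accordingly, \cite{NRVW20} define an \emph{$\alpha$-approximate} oracle and build their second algorithm on it. They analyze its accuracy only for convex losses, while their treatment of non-convex losses requires $\alpha=0$. This leaves a basic question about the whole approach. \emph{If a non-convex problem and all of its perturbations can be solved to within $\alpha$, how well can it be solved privately?}

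One might expect error $O(\alpha)$ once there is enough data. We show that this is false, and we find the exact tradeoff. Let $N=|\cW|$, and let $k\le 1/\alpha-1$ be a positive integer.
\begin{itemize}
\item Every private algorithm with error below $k\alpha$ makes at least $N^{1/k}/\mathrm{poly}(n,\log N,e^\eps)$ queries (Theorem~\ref{thm:lower}). It may reweight the data, add any function to the objective, and use unlimited computation.
\item For every $\gamma>0$ there is an $\eps$-differentially private algorithm with error $(k-1)\alpha+\gamma$ that uses $n=\mathrm{poly}(k,\log N,1/\eps,1/\gamma)$ records and $O(knN^{1/k})$ queries (Theorem~\ref{thm:upper}). On the hypercube it needs only linear perturbations.
\end{itemize}
Thus losing less than a factor of $2$ in accuracy costs about $\sqrt N$ queries. With polynomial resources on $\{\pm1\}^d$, the oracle's error is multiplied by $\Theta(d/\log d)$, and an oracle with error $\omega(\log d/d)$ is useless in the worst case (Corollary~\ref{cor:threshold}). The oracle in the lower bound is a natural one: it solves the problem exactly on a representative subsample, which in our instances is a single record.

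The same amplification occurs for smooth Lipschitz losses on the unit ball. So the convexity assumption in the accuracy bound of \cite{NRVW20} cannot be dropped, for their algorithm or for any other oracle-efficient one. For multiplicative approximation the loss is exponential in $d/\log d$ (Section~\ref{sec:extensions}). Finally, assuming one-way functions, we give a problem whose approximate oracle really runs in polynomial time and which has no efficient private algorithm of any kind (Section~\ref{sec:explicit}).

We do not optimize the sample size of our algorithm. The cryptographic result holds for $\alpha=d^{-c}$ with a constant $c>0$, and does not reach the threshold $\log d/d$.

\subsection{Related work}
Objective perturbation is due to \cite{CMS11} and was developed in \cite{KST12}. For convex problems, inexact solvers can be accommodated \cite{INSTTW19}, and noisy gradient methods have vanishing error with no oracle at all \cite{BST14}. The closest work to ours is \cite{NRVW20}, whose oracle model we adopt and strengthen. We use none of its theorems; Appendix~\ref{app:note} points out an error in the first of them. Approximation algorithms with tunable accuracy can be made private when the output is a \emph{number} \cite{BGMZ22}. Our results concern releasing a \emph{solution}.

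On the negative side, \cite{NRW19} use an online learning lower bound \cite{HK16} to prove a barrier for algorithms that output the exact minimizer of a perturbed objective. They conjecture that oracle-efficient private learning is weaker than unrestricted private learning. That conjecture concerns exact oracles and Boolean classes, and we do not address it. We prove such a separation for approximate oracles and real-valued losses, against all algorithms, on the hypercube, where an exact oracle is enough. Bun and Zhandry \cite{BZ16} separate efficient private and non-private learning using order-revealing encryption, in a setting without a perturbation oracle. An analogous question about making approximation algorithms truthful was answered negatively in \cite{CIL12}. We know of no earlier lower bound on how privacy amplifies an oracle's error.

Our lower bound uses the conditional information and cut-and-paste method developed for set disjointness \cite{BJKS04,Jay09}. The new ingredients are the hard distribution and the reduction from privacy to communication. Our algorithm combines two known ideas: sample-and-aggregate \cite{NRS07}, and selection by descending a tree of subset minima (see \cite{LM25}, who credit the binary version to Steinke). Using signatures to trace the output of an efficient private algorithm goes back to \cite{DNRRV09,UV11}.

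\section{Preliminaries}\label{sec:prelims}
A dataset is a list $\DS=(l_1,\dots,l_n)$ of functions $l_i:\cW\to[0,1]$, which we also call records. We write $L(\DS,w)=\frac1n\sum_i l_i(w)$. The \emph{error} of $w$ is $L(\DS,w)-\inf_{w'}L(\DS,w')$. Throughout, $\alpha\le1$.

\begin{definition}[Approximate Optimization Oracle]\label{def:oracle}
An \emph{$\alpha$-approximate oracle} is a function $\cO$ that takes a nonempty list of losses $l_1,\dots,l_r$, weights $a_i>0$ with $\sum_i a_i\le 1$, and a perturbation $g:\cW\to\mathbb R$. It returns a point $w$ with
\[
F(w)\le\inf_{w'\in\cW}F(w')+\alpha,\qquad\text{where } F=\sum_{i=1}^r a_il_i+g .
\]
A \emph{linear} oracle accepts only perturbations of the form $g(w)=-\inner{\eta}{w}$.
\end{definition}

A linear oracle with weights $1/r$ is the approximate oracle of \cite{NRVW20}. A general $g$ can also express their normalized perturbation, separator sets, invented data and side constraints. Some bound on the weights is needed, since otherwise one could shrink $\alpha$ by rescaling.

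\begin{definition}[Oracle Algorithm]
A \emph{$Q$-query oracle algorithm} is a randomized algorithm that accesses $\DS$ through at most $Q$ adaptive queries and outputs a point of $\cW$. A query is either an evaluation $l_i(w)$ or an oracle call on a sublist of $\DS$. All other computation is free.
\end{definition}

\begin{definition}[Differential Privacy \cite{DMNS06}]
An algorithm $\cM$ is $(\eps,\delta)$-differentially private if
$\Pr[\cM(\DS)\in A]\le e^\eps\Pr[\cM(\DS')\in A]+\delta$
for all events $A$ and all datasets $\DS,\DS'$ that differ in one record. An oracle algorithm is $(\eps,\delta)$-differentially private if this holds for every $\alpha$-approximate oracle.
\end{definition}

Only the output has to be private. The queries and their answers are never released.

For distributions on a finite set, let $h(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$ be the Hellinger distance. It is a metric, and $h^2(\mu,\nu)=2-2\sum_x\sqrt{\mu(x)\nu(x)}$. Mutual information is measured in nats. The following standard facts are proved in Appendix~\ref{app:prelims}.

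\begin{lemma}\label{lem:hellinger}
(a) For every event $E$, $\mu(E)\le2\nu(E)+2h^2(\mu,\nu)$.
(b) If $X$ is a uniform bit and $Y$ has law $\mu_x$ given $X=x$, then $h^2(\mu_0,\mu_1)\le4I(X;Y)$.
\end{lemma}

\section{A lower bound over a discrete decision space}\label{sec:lower}
In this section $\cW$ is any set of size $N$, and $k$ is a positive integer.

\paragraph{The Ladder.}
We place each point of $\cW$ on one of the rungs $0,\dots,k$. Each rung is $K$ times sparser than the one below it, and its loss is smaller by $\alpha$. Every point has an owner among $n+1$ possible records, and an owner sees half of its points one rung too high. The records therefore agree to within $\alpha$ everywhere, and an oracle can answer any call by consulting one of them.

A point that a record finds attractive is nearly always one of its own, and so identifies that record. If a private algorithm outputs points above rung $0$, it must therefore sometimes output one whose owner is \emph{absent} from the dataset. All the records that are present see such a point at the same height. But each of them also sees, at that height, roughly $K$ times as many of its own points from the rung below. Finding the point is a set intersection problem, which takes about $K$ bits of communication. Since there is room for $k\approx\log N/\log K$ rungs, the error is $k\alpha$.

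\begin{algorithm}[ht]
\caption{The ladder distribution}\label{alg:ladder}
$K\leftarrow N^{1/k}/24$, and $p_s\leftarrow K^{-s}/\sum_{r=0}^kK^{-r}$ for $s=0,\dots,k$\;
\For{each $w\in\cW$, independently}{
Draw independently a rung $S_w\sim p$, a uniform owner $O_w\in[n+1]$, and a uniform bit $X_w$\;}
\KwOut{the tables $v_z(w)=S_w+X_w\ind{O_w=z}$, for $z\in[n+1]$}
\end{algorithm}

Let $V=(v_1,\dots,v_n)$. For $j\in[n]$, let $V^j$ be $V$ with $v_j$ replaced by $v_{n+1}$. A \emph{summit} is a point $w$ with $S_w=k$, $X_w=1$ and $O_w\le n$.

A \emph{$C$-bit protocol} has $n$ players, each holding a table $\cW\to\{0,\dots,k+1\}$. They write at most $C$ bits on a blackboard. The previous bits and shared random coins determine who speaks next, and the speaker's bit may also depend on its own table. The output $\hat w\in\cW$ is a function of the blackboard and the coins.

\begin{theorem}[Lower Bound]\label{thm:lower}
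Let $(k+1)\alpha\le1$ and $\delta\le1/(10n)$. Let $\cM$ be an $(\eps,\delta)$-differentially private $Q$-query oracle algorithm with
\begin{equation}\label{eq:budget}
1\le Q\le\frac{N^{1/k}}{10^4\,e^\eps\,k\,n^2\,\lceil\log_2N\rceil}.
\end{equation}
Then there are an $\alpha$-approximate oracle and a dataset of size $n$ on which $\cM$ has error at least $k\alpha$ with probability at least $3/4$.
\end{theorem}

The proof uses the losses $l_z=1-\alpha v_z$, which lie in $[0,1]$. It has three steps:
\begin{itemize}
\item a valid oracle can answer from one record, so that $\cM$ becomes a protocol (Lemma~\ref{lem:oracle});
\item a short protocol rarely finds a point above rung $0$ whose owner is absent (Lemma~\ref{lem:absent});
\item hence a short private protocol rarely leaves rung $0$ (Lemma~\ref{lem:ground}).
\end{itemize}

\begin{lemma}\label{lem:oracle}
Consider an oracle call on the losses $(l_z)_{z\in Z}$, where $Z\subseteq[n+1]$, with weights $a_z$ and objective $F$. Let $z^*$ have the largest weight and let $A=\sum_za_z$. Then every minimizer of $F'=A\,l_{z^*}+g$ minimizes $F$ to within $\alpha$.
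\end{lemma}
\begin{proof}
Put $a_z=0$ for $z\notin Z$. Then
\[
F(w)-F'(w)=\alpha X_w\big(A\,\ind{O_w=z^*}-a_{O_w}\big)\in\big[-\alpha a_{z^*},\ \alpha(A-a_{z^*})\big].
\]
This interval does not depend on $w$, and its length is $\alpha A\le\alpha$.
\end{proof}

The next lemma is the main step. It makes no assumption about privacy.

\begin{lemma}\label{lem:absent}
Let $K\ge2$, $C\ge1$ and $j\in[n+1]$. Run a $C$-bit protocol on the tables $(v_z)_{z\ne j}$, in any fixed order. Then, over the ladder and the coins,
\[
\Pr[S_{\hat w}\ge1\text{ and }O_{\hat w}=j]\le\frac{20knC}{K}.
\]
\end{lemma}
\begin{proof}
By averaging over the coins we may assume that the protocol is deterministic. Let $P=[n+1]\setminus\{j\}$ be the set of players, and let $\Pi$ be the transcript, which takes at most $2^C$ values. Write $R=(S_u,O_u)_{u\in\cW}$ and $R_{-w}=(S_u,O_u)_{u\ne w}$.

For $w\in\cW$ and $b\in\{0,\dots,k+1\}^P$, let $\mu_{w,b}$ be the law of $\Pi$ given $R_{-w}$, when each player $z$ has its entry at $w$ overwritten by $b_z$. This law is a function of $R_{-w}$, and all expectations below are over $R_{-w}$. Write $\one_A$ for the indicator vector of $A\subseteq P$, write $\one=\one_P$, and define
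\[
h_{w,r,z}=h\big(\mu_{w,r\one},\ \mu_{w,r\one+\one_{\{z\}}}\big),\qquad 0\le r\le k,\ z\in P .
\]

\emph{Raising one player's entry.}
The bits $X_w$ are independent given $R$, so
\[
\sum_wI(X_w;\Pi\mid R)\le I\big((X_w)_{w};\Pi\mid R\big)\le C.
\]
Condition on $R_{-w}$, on $S_w=r$ and on $O_w=z\in P$. The laws of $\Pi$ given $X_w=0$ and given $X_w=1$ are then the two laws in the definition of $h_{w,r,z}$. Lemma~\ref{lem:hellinger}(b) gives
\begin{equation}\label{eq:info}
\sum_w\sum_{r=0}^k\sum_{z\in P}\frac{p_r}{n+1}\,\E\big[h_{w,r,z}^2\big]\le4C .
\end{equation}

\emph{Raising every player's entry.}
Given $R_{-w}$, the players' tables outside $w$ are independent, because each bit $X_u$ affects at most one player. The inputs that produce a given transcript $\pi$ form a product set. Hence $\mu_{w,b}(\pi)=\prod_{z\in P}q_z(\pi,b_z)$ for some nonnegative functions $q_z$.

Fix $r$ and abbreviate $\nu_A=\mu_{w,r\one+\one_A}$. For disjoint $A,B\subseteq P$, the product formula gives $\nu_\emptyset(\pi)\nu_{A\cup B}(\pi)=\nu_A(\pi)\nu_B(\pi)$ for every $\pi$. Therefore
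\[
h(\nu_\emptyset,\nu_{A\cup B})=h(\nu_A,\nu_B)\le h(\nu_\emptyset,\nu_A)+h(\nu_\emptyset,\nu_B).
\]
By induction, $h(\mu_{w,r\one},\mu_{w,(r+1)\one})\le\sum_{z\in P}h_{w,r,z}$. Summing over $r<s$ and applying Cauchy--Schwarz, we get for $1\le s\le k$
\begin{equation}\label{eq:climb}
h^2(\mu_{w,s\one},\mu_{w,\mathbf 0})\le kn\sum_{r<s}\sum_{z\in P}h_{w,r,z}^2 .
\end{equation}

\emph{Charging each rung to the rungs below it.}
Let $E_w$ be the set of transcripts with output $w$. If $S_w=s$ and $O_w=j$, then every player's entry at $w$ is $s$. Thus
\[
\Pr[S_{\hat w}=s,\ O_{\hat w}=j]=\sum_w\frac{p_s}{n+1}\,\E\big[\mu_{w,s\one}(E_w)\big].
\]
Sum this over $s\ge1$ and apply Lemma~\ref{lem:hellinger}(a) and \eqref{eq:climb}. Since $\sum_{s>r}p_s\le2p_r/K$ for every $r$,
\begin{align*}
\Pr[S_{\hat w}\ge1,\ O_{\hat w}=j]
&\le\sum_w\sum_{s=1}^k\frac{p_s}{n+1}\,\E\Big[2\mu_{w,\mathbf 0}(E_w)+2kn\sum_{r<s}\sum_{z\in P}h_{w,r,z}^2\Big]\\
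&\le\frac4K\Pr[S_{\hat w}=0,\ O_{\hat w}=j]+\frac{4kn}{K}\sum_w\sum_{r=0}^k\sum_{z\in P}\frac{p_r}{n+1}\E\big[h_{w,r,z}^2\big]\\
&\le\frac{4+16knC}{K}\le\frac{20knC}{K},
\end{align*}
where the last line uses \eqref{eq:info}.
\end{proof}

\begin{lemma}\label{lem:ground}
Let $C\ge1$, $N^{1/k}\ge10^4e^\eps kn^2C$ and $\delta\le1/(10n)$. Suppose that a $C$-bit protocol satisfies
\[
\Pr[\hat w\in A\text{ on input }V]\le e^\eps\Pr[\hat w\in A\text{ on input }V^j]+\delta
\]
for every outcome of the ladder, every $j\in[n]$ and every $A\subseteq\cW$. Then with probability at least $3/4$ over the ladder and the coins, a summit exists and the output on $V$ has $S_{\hat w}=0$.
\end{lemma}
\begin{proof}
The hypothesis implies $K\ge2$. Let $\theta=20knC/K$ and $A_j=\{w:S_w\ge1,\ O_w=j\}$. By Lemma~\ref{lem:absent}, the output on $V$ lies in $A_{n+1}$ with probability at most $\theta$. For $j\le n$, the same lemma shows that the output on $V^j$ lies in $A_j$ with probability at most $\theta$.

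Once the ladder is fixed, $A_j$ is a fixed set. We may therefore apply the assumed inequality and then average over the ladder. On input $V$ this gives
\[
\Pr[S_{\hat w}\ge1]\le\theta+n(e^\eps\theta+\delta)\le\frac{960\,e^\eps kn^2C}{N^{1/k}}+\frac1{10}\le\frac15 .
\]
Next, $p_k\ge K^{-k}/2\ge12/N$. So each point is a summit independently with probability at least $p_k/4\ge3/N$. The probability that there is no summit is at most $e^{-3}<1/20$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an order on $\cW$ and define an oracle $\cO^\star$ as follows. Given a call, it takes the first loss $l$ of largest weight and finds the first minimizer of $(\sum_ia_i)\,l+g$. It returns this point if the point minimizes $F$ to within $\alpha$. Otherwise it returns the first minimizer of $F$. This oracle is $\alpha$-approximate on all inputs.

Now define a protocol that runs $\cM$ with the shared coins, where a player with table $v$ stands for the loss $1-\alpha v$. To answer an evaluation, the relevant player announces one entry of its table. To answer an oracle call, the first player of largest weight announces the first minimizer of $(\sum_ia_i)\,l+g$ for its own loss $l$. Condition \eqref{eq:budget} implies $k+2\le N$, so each answer takes at most $\lceil\log_2N\rceil$ bits. Stopping after $Q$ queries gives a $C$-bit protocol on all inputs, with $C=Q\lceil\log_2N\rceil$.

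On the inputs $V$ and $V^j$, Lemma~\ref{lem:oracle} shows that $\cO^\star$ never uses its second case. On these inputs the protocol therefore has the same output distribution as $\cM$ with $\cO^\star$. The corresponding datasets differ in one record, so Lemma~\ref{lem:ground} applies.

Let $\DS=(l_1,\dots,l_n)$. A point on rung $0$ has $L(\DS,w)\ge1-\alpha/n$, and a summit has $L(\DS,w)=1-k\alpha-\alpha/n$. So the error is at least $k\alpha$ with probability at least $3/4$ over the ladder and the coins. Some fixed outcome of the ladder achieves this probability over the coins alone.
\end{proof}

\section{A matching algorithm}\label{sec:upper}
The algorithm splits $\cW$ into about $N^{1/k}$ parts, privately selects a part with a small minimum, and recurses. The value of an approximate solution need not have low sensitivity, so we average the values found on disjoint groups of records. Each round loses $\alpha$, except the last, in which the parts are single points.

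\begin{algorithm}[ht]
\caption{\Desc}\label{alg:descend}
\KwIn{dataset $\DS$, oracle $\cO$, integer $k\ge1$, parameters $\eps>0$ and $\gamma,\beta\in(0,1)$}
$B\leftarrow2^{\lceil(\log_2N)/k\rceil}$,\quad
$m\leftarrow\big\lceil\frac{4k^2}{\eps\gamma}\ln\frac{2kB}\beta\big\rceil$,\quad
$t\leftarrow\big\lceil\frac{8k^2}{\gamma^2}\ln\frac{4Nm}\beta\big\rceil$\;
Choose uniformly random disjoint groups $\DS_1,\dots,\DS_m$ of $t$ records each, and set $U_0\leftarrow\cW$\;
\For{$j=1$ \KwTo $k$}{
Split $U_{j-1}$ by a fixed rule into at most $B$ nonempty parts of size at most $B^{k-j}$\;
\For{each part $U$}{
For each $i\in[m]$, let $w_{i,U}$ be the answer of $\cO$ for the objective $L(\DS_i,w)+3\cdot\ind{w\notin U}$\;
$q(U)\leftarrow\frac1m\sum_{i=1}^mL(\DS_i,w_{i,U})$\;}
Choose $U_j$ among the parts with probability proportional to $\exp\big(-\frac{\eps m}{2k}q(U)\big)$\;}
\KwOut{the single point of $U_k$}
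\end{algorithm}

\begin{theorem}[Privacy and Utility]\label{thm:upper}
Let $n\ge mt$. \Desc{} is $(\eps,0)$-differentially private for every function $\cO$ with values in $\cW$, accurate or not. It makes at most $4kmt\,N^{1/k}$ queries. If $\cO$ is $\alpha$-approximate, its error is at most $(k-1)\alpha+\gamma$ with probability at least $1-\beta$. For $\cW=\{\pm1\}^d$ a linear oracle suffices, and the running time is polynomial in $d$, $n$ and the number of queries.
\end{theorem}
\begin{proof}
\emph{Privacy.} Fix the positions that make up the groups. Changing one record changes at most one term of $q(U)$, and each term lies in $[0,1]$. So $q$ has sensitivity $1/m$, and each round is an $(\eps/k)$-differentially private exponential mechanism \cite{MT07}. The claim follows by composition.

\emph{Queries.} There are at most $kBm$ oracle calls, each followed by $t$ evaluations, and $B\le2N^{1/k}$.

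\emph{Utility.} Let $\xi=\gamma/(4k)$ and $\opt(U)=\min_{w\in U}L(\DS,w)$. Hoeffding's inequality holds for sampling without replacement \cite{Hoe63}. So, except with probability $2Nme^{-2t\xi^2}\le\beta/2$, we have $|L(\DS_i,w)-L(\DS,w)|\le\xi$ for all $i$ and $w$. The penalty exceeds $1+\alpha$, so $w_{i,U}\in U$. It follows that
\[
\opt(U)-\xi\le q(U)\le\opt(U)+\xi+\alpha,
\]
and the term $\alpha$ can be dropped when $|U|=1$.

In each round, except with probability $\beta/(2k)$, the selected score exceeds the smallest one by at most $\frac{2k}{\eps m}\ln\frac{2kB}\beta\le\gamma/(2k)$. Hence $\opt(U_j)\le\opt(U_{j-1})+\alpha+\gamma/k$, without the $\alpha$ when $j=k$. Summing over $j$ gives the bound.

\emph{The hypercube.} Split by fixing coordinates, so that each part is a subcube $\{w:w_i=u_i\text{ for }i\in J\}$. Replace the penalty by the linear term $-2\sum_{i\in J}u_iw_i$. This is constant on the part and at least $4$ larger outside it, which is all that the argument used.
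\end{proof}

\subsection{Comparing the two bounds}
For a target error strictly between $(k-1)\alpha$ and $k\alpha$, Theorems~\ref{thm:lower} and~\ref{thm:upper} both give $N^{1/k}$ queries, up to factors polynomial in the remaining parameters. For polynomial resources they give a threshold.

\begin{corollary}\label{cor:threshold}
Let $\cW=\{\pm1\}^d$, let $\eps>0$ be a constant, and let $\delta\le1/(10n)$.
\begin{enumerate}
\item If $\alpha=O(\log d/d)$, then for every constant $\gamma>0$, a polynomial-time $(\eps,0)$-differentially private algorithm with a linear oracle and $\mathrm{poly}(d)$ records has error at most $\gamma$ with probability $0.99$.
\item If $\alpha=\omega(\log d/d)$, then every $(\eps,\delta)$-differentially private oracle algorithm with $n,Q\le\mathrm{poly}(d)$ has error $1-o(1)$ with probability at least $3/4$, for some oracle and dataset.
\end{enumerate}
\end{corollary}
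\begin{proof}
For the first part, suppose $\alpha\le c\log_2d/d$. Apply Theorem~\ref{thm:upper} with accuracy parameter $\gamma/2$ and $k=\lceil\gamma d/(2c\log_2d)\rceil$. Then $(k-1)\alpha\le\gamma/2$ and $N^{1/k}\le d^{2c/\gamma}$.

For the second part we may assume $\alpha\le d^{-1/2}$, since a more accurate oracle is still $\alpha$-approximate. Take $k=\lfloor1/\alpha\rfloor-1$. Then $N^{1/k}\ge2^{\alpha d}$ is superpolynomial, so \eqref{eq:budget} holds for large $d$. The error is at least $k\alpha\ge1-2\alpha$.
\end{proof}

Below the threshold, for $\alpha\ge1/\mathrm{poly}(d)$, taking $k=\Theta(d/\log d)$ in both theorems shows that the best error with a sufficiently large polynomial budget is $\Theta(\alpha d/\log d)$. By contrast, one non-private call has error $\alpha$, and the exponential mechanism has error $O(d/(\eps n))$. The loss appears only when privacy and efficiency are required together.

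\section{Lipschitz functions and other oracles}\label{sec:extensions}
Lemma~\ref{lem:ground} is a statement about communication. It applies whenever a single record can supply a short valid answer to each query. We give three consequences, proved in Appendix~\ref{app:extensions}. In each one, the algorithm makes $Q\ge1$ queries and is $(\eps,\delta)$-differentially private for every oracle of the stated kind, with $\delta\le1/(10n)$. Each conclusion holds with probability at least $3/4$, for some oracle and dataset.

\begin{theorem}[Smooth Losses]\label{thm:ball}
Let $\cW$ be the Euclidean unit ball in $\mathbb R^d$, and allow all lower semicontinuous perturbations. If $(k+1)\alpha\le1$ and $Q\le(3/2)^{d/k}/(2\cdot10^4e^\eps kn^2d)$, then the error is at least $k\alpha$. This holds even if all losses are $7$-Lipschitz and have $128$-Lipschitz gradients.
\end{theorem}

For convex losses, \cite{NRVW20} state an error bound consisting of $O(\alpha/\eps)$ and a term that vanishes for polynomially large $n$. Without convexity, Theorem~\ref{thm:ball} forces error $\Omega(\min\{1,\alpha d/\log d\})$ for constant $\eps$ and polynomial $n$ and $Q$.

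One could try to escape by asking the solver other questions, for instance with negative weights, nonlinear functions of the losses, or objectives over tuples of points. Define a \emph{general} $\alpha$-approximate oracle as follows. It takes a list of losses and a family $(\Phi_u)_{u\in U}$ of at most $M$ real functions of that list. Each $\Phi_u$ must be $1$-Lipschitz for the distance $\max_{i,w}|l_i(w)-l'_i(w)|$. The oracle returns a $u$ that minimizes $\Phi_u$ to within $\alpha$.

\begin{theorem}[General Objectives]\label{thm:general}
Let $|\cW|=N\le M$ and $(k+1)\alpha\le2$. If $Q\le N^{1/k}/(10^4e^\eps kn^2\lceil\log_2M\rceil)$, then with a general $\alpha$-approximate oracle the error is at least $k\alpha/2$.
\end{theorem}

Finally, for $\rho>1$, a \emph{$\rho$-multiplicative oracle} takes the input of Definition~\ref{def:oracle} with $g\ge0$, and returns $w$ with $F(w)\le\rho\min F$.

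\begin{theorem}[Approximation Ratios]\label{thm:mult}
Let $|\cW|=N$, and let $k$ satisfy \eqref{eq:budget}. With a $\rho$-multiplicative oracle, the output has loss at least $\rho^{-1/2}$, while the optimal loss is at most $\rho^{-k/2}$.
\end{theorem}

On $\{\pm1\}^d$ with polynomial resources, a $1.01$-approximation algorithm thus yields a private algorithm whose loss is above $0.99$ on an instance with optimum $2^{-\Omega(d/\log d)}$. No efficient black-box reduction preserves approximation ratios, even with a large additive slack.

\section{An efficient oracle with no efficient private algorithm}\label{sec:explicit}
We now let the private algorithm read the code of the losses and of the solver. Records are strings, and each determines a loss through a public program. We use two known results.
\begin{itemize}
\item If one-way functions exist, there is a signature scheme that is existentially unforgeable under chosen-message attack \cite{Rom90}. We take messages to be $\lambda$-bit integers, and verification to be deterministic.
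\item For every $\kappa\ge2$ there is a polynomial-time code $\Enc:\{0,1\}^\kappa\to\{\pm1\}^d$, with $\kappa\le d\le\kappa^{O(1)}$, such that given $y\in\{\pm1\}^d$ one can list in polynomial time all $x$ with $\inner{y}{\Enc(x)}\ge d/\kappa$. A Reed--Solomon code concatenated with a Hadamard code has this property \cite{GS00}.
\end{itemize}

\begin{theorem}\label{thm:explicit}
Assume that one-way functions exist. There are a constant $c>0$ and a family of problems on $\{\pm1\}^d$, indexed by public keys of security parameter $\lambda$, with $\lambda\le d\le\mathrm{poly}(\lambda)$, such that for some $\alpha\le d^{-c}$:
\begin{enumerate}
\item Given the key, records can be recognized and their losses evaluated in polynomial time.
\item Given the key, an $\alpha$-approximate linear oracle can be computed in polynomial time, for all datasets and all rational $\eta$.
\item Let $n=\mathrm{poly}(\lambda)$, $\eps=O(\log\lambda)$ and $\delta\le1/(10n)$. There is an efficiently samplable distribution over keys and datasets of size $n$ with the following property. Every polynomial-time algorithm that is $(\eps,\delta)$-differentially private for each key has error $1-\alpha$ with probability at least $0.9-\lambda^{-\omega(1)}$.
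\end{enumerate}
\end{theorem}
\begin{proof}
The key is a verification key. A record is a valid message--signature pair, written as a string of length $\kappa\ge\lambda$. Let $\alpha=1/\kappa$, and let $\mathcal C$ be the set of vectors $\pm\Enc(x)$ over all valid pairs $x$. Every record has the loss
\[
l(w)=1-\max\Big\{\alpha,\ \max_{y\in\mathcal C}\frac{\inner wy}d\Big\}.
\]
Its minimum is $0$ and it never exceeds $1-\alpha$. The records differ only in which minimizers they reveal.

\emph{Evaluation.} Given a rational $u\in[-1,1]^d$, we can list all $y\in\mathcal C$ with $\inner uy\ge\alpha d$, together with their valid pairs. Indeed, $u$ is the expectation of the vector $(\sgn(u_i-\theta))_{i\le d}$ for $\theta$ uniform in $[-1,1]$, and this vector takes at most $d+1$ values. One of these values has inner product at least $\alpha d$ with $y$. So it suffices to list-decode all of them and their negations, and keep the valid pairs. Taking $u=w$ lets us compute $l(w)$.

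\emph{The oracle.} We may assume that the weights sum to $1$, by rescaling $\eta$. We must maximize $\inner\eta w+1-l(w)$, whose maximum is
\[
\max\Big\{\|\eta\|_1+\alpha,\ \max_{y\in\mathcal C}\|\eta+y/d\|_1\Big\}.
\]
The point $\sgn(\eta)$ has value at least $\|\eta\|_1+\alpha$, and $\sgn(\eta+y/d)$ has value at least $\|\eta+y/d\|_1$. Let $u_i$ be $d\eta_i$ clipped to $[-1,1]$. For every $y\in\{\pm1\}^d$,
\[
\|\eta+y/d\|_1=\sum_i\max\{|\eta_i|,1/d\}+\frac{\inner uy}d .
\]
So it is enough to find $y\in\mathcal C$ that maximizes $\inner uy$ to within $\alpha d$. If the maximum is at least $\alpha d$, the list above contains an exact maximizer. Otherwise take any record $x$ in the call. One of $\pm\Enc(x)$ has nonnegative inner product with $u$, and is therefore within $\alpha d$ of the maximum.

\emph{Hardness.} Generate a key and sign the messages $1,\dots,n+1$. Let $\DS$ consist of the first $n$ pairs, and let $\DS^j$ be $\DS$ with pair $j$ replaced by pair $n+1$. For $j\in[n]$, let $A_j$ be the set of $w$ such that $|\inner{w}{\Enc(x)}|>\alpha d$ for some valid pair $x$ with message $j$. Define $A_0$ in the same way for the messages outside $[n]$. From a point of $A_j$ or $A_0$ we can recover such a pair in polynomial time.

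Unforgeability makes $\Pr[\cM(\DS)\in A_0]$ negligible. It also makes $\sum_{j=1}^n\Pr[\cM(\DS^j)\in A_j]$ negligible, because a forger can choose $j$ at random and build $\DS^j$ without asking for a signature on $j$. Apply privacy for each fixed key and set of signatures, and then average:
\[
\Pr\big[l(\cM(\DS))<1-\alpha\big]\le\Pr[\cM(\DS)\in A_0]+e^\eps\sum_{j=1}^n\Pr[\cM(\DS^j)\in A_j]+n\delta\le\frac1{10}+\lambda^{-\omega(1)}.\qedhere
\]
\end{proof}

\appendix

\section{Missing Proofs in Section~\ref{sec:prelims}}\label{app:prelims}
\begin{proof}[Proof of Lemma~\ref{lem:hellinger}]
(a) The triangle inequality in $\ell_2(E)$ gives $\sqrt{\mu(E)}\le\sqrt{\nu(E)}+h(\mu,\nu)$. Now square both sides.

(b) Since $-\ln x\ge1-x$,
\[
\mathrm{KL}(\mu\|\nu)=-2\sum_x\mu(x)\ln\sqrt{\nu(x)/\mu(x)}\ge2-2\sum_x\sqrt{\mu(x)\nu(x)}=h^2(\mu,\nu).
\]
Let $\bar\mu=(\mu_0+\mu_1)/2$. Then $I(X;Y)$ is the average of $\mathrm{KL}(\mu_0\|\bar\mu)$ and $\mathrm{KL}(\mu_1\|\bar\mu)$. So it is at least $\frac12\big(h^2(\mu_0,\bar\mu)+h^2(\mu_1,\bar\mu)\big)\ge\frac14h^2(\mu_0,\mu_1)$.
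\end{proof}

\section{Missing Proofs in Section~\ref{sec:extensions}}\label{app:extensions}
In each proof we build losses from the ladder and give a rule by which one record answers an oracle call. As with $\cO^\star$, the oracle follows the rule whenever the answer is valid, and solves the problem exactly otherwise. We check that the rule is always valid on the ladder losses. The algorithm then becomes a protocol, and Lemma~\ref{lem:ground} applies exactly as in the proof of Theorem~\ref{thm:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
By comparing volumes, a maximal $\frac12$-separated subset of the ball of radius $\frac34$ has at least $(3/2)^d$ points. Let $Y$ consist of $N=\lceil(3/2)^d\rceil\le2^d$ of them, and draw the ladder on $Y$. Define
\[
\psi(x)=\max\{0,1-16\|x\|_2^2\}^2,\qquad l_z(w)=1-\alpha\sum_{y\in Y}v_z(y)\,\psi(w-y).
\]
On the closed Voronoi cell of $y$, only the term for $y$ can be nonzero. At radius $r<\frac14$, the gradient of $\psi$ has norm $64r(1-16r^2)\le7$, and its Hessian has eigenvalues in $[-64,128]$. The gradient vanishes at $r=\frac14$. So the losses lie in $[0,1]$ and have the stated regularity.

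The rule returns a minimizer of $F'=A\,l_{z^*}+g$. On the cell of $y$, the difference $F-F'$ equals the expression in Lemma~\ref{lem:oracle} multiplied by $\psi(w-y)\in[0,1]$. The interval in that lemma contains $0$, so the difference stays in it and the rule is valid.

For each $y\in Y$ and $v\in\{0,\dots,k+1\}$, fix a minimizer of $A(1-\alpha v\,\psi(w-y))+g(w)$ over the cell of $y$ in $\cW$. One exists by compactness and lower semicontinuity, and it does not depend on the data. The rule chooses its answer among these points, so the player need only announce a pair $(y,v)$. Each query thus costs at most $2d$ bits.

Let the protocol output the point of $Y$ nearest to the algorithm's output, and apply Lemma~\ref{lem:ground} with $C=2dQ$. The loss is at least $1-\alpha/n$ throughout a cell on rung $0$, and it equals $1-k\alpha-\alpha/n$ at a summit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
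Use the losses $l_z=1-\alpha v_z/2$. Any two of them differ by at most $\alpha/2$ at every point. The rule replaces every loss in the list by the first one and minimizes over $u$ exactly. The replacement changes each $\Phi_u$ by at most $\alpha/2$, so the rule is valid. Apply Lemma~\ref{lem:ground} with $C=Q\lceil\log_2M\rceil$. The loss on rung $0$ exceeds the loss at a summit by at least $k\alpha/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
Use the losses $l_z=\rho^{-v_z/2}$, and let the rule minimize $F'=A\,l_{z^*}+g$. Any two losses are within a factor $\sqrt\rho$ of each other at every point. Since $g\ge0$, so are $F$ and $F'$, and the rule is valid. Apply Lemma~\ref{lem:ground} with $C=Q\lceil\log_2N\rceil$. Every table is at most $1$ on rung $0$ and at least $k$ at a summit.
\end{proof}

\section{A Note on Gaussian Objective Perturbation}\label{app:note}
Theorem~1 of \cite{NRVW20} asserts that their algorithm \textsf{OPDisc} is $(\eps,\delta)$-differentially private with Gaussian noise of scale $\sigma=7GD^2\sqrt{\ln(1/\delta)}/(\tau\eps)$. Here $G$ is the Lipschitz constant of the losses, $D$ is the radius of the domain and $\tau$ is its separation. The assertion is false as stated, so we do not use it as a baseline for $\alpha=0$.

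Let $d$ be even and take $\cW=\{e_1,\dots,e_d\}$, with $D=1$, $\tau=\sqrt2$ and $G=1/\sqrt2$. Then $\sigma$ does not depend on $d$. On a single record $l$, the algorithm outputs the $e_i$ that minimizes $l(e_i)-\eta_i$, where the $\eta_i\sim\mathcal N(0,\sigma^2)$ are independent. Let $l$ be the indicator of the first $d/2$ basis vectors, and let $l'=1-l$.

The maximum of $d/2$ of the $\eta_i$, minus $\sigma\sqrt{2\ln(d/2)}$, tends to $0$ in probability as $d\to\infty$. Hence the output lies in the second half with probability tending to $1$ on $l$, and with probability tending to $0$ on $l'$. This violates $(\eps,\delta)$-differential privacy for any fixed $\eps$ and $\delta<1$. The gap in their proof is that the exceptional set in the density ratio lemma depends on the output point, but is used as one set for all outputs.

\end{document}
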